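\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\IIE}{\mathrm{IIE}}

\title{Conditioning Twice Is Enough: A Short Proof of the Error Decomposition for Doubly Robust Estimators with Learned Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doubly robust estimator that adjusts for a learned summary of the covariates inherits whatever confounding the summary leaves behind. \citet{cao2026} decomposed the error of such estimators into a representation bias, an influence-function average, and a second-order remainder, for counterfactual, phenotype-specific, and interventional mediation means. That proof rests on previously published expansions, of which the one for mediation is the most laborious. We give a short proof that imports no expansion. Once the score is regrouped, conditioning on the mediator and the representation, and then on the representation alone, yields the exact remainder. No mediator density, change of measure, or preliminary derivation of the influence function is needed. One calculation covers all three estimands, and it also shows that the score is efficient. The outcome needs only a second moment. We also give a binary construction that shortens the proof of Cao's companion result on covariate-only training objectives.
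\end{abstract}

\noindent\textbf{Keywords:} cross-fitting; double robustness; interventional effects; representation bias; second-order remainder

\section{Introduction}

Analysts often compress a rich patient record into a few learned coordinates before adjusting for it. The resulting estimate can be wrong because the compression lost a confounder, because the sample is finite, or because the nuisance models are inaccurate. Theorem~1 of \citet{cao2026} separates these three errors for cross-fitted doubly robust estimators. The first of them does not depend on the size of the estimation sample.

Isolating the representation bias takes one subtraction. The work lies in expanding the estimator around its own target, which Cao does by citation. For the interventional mean of \citet{vanderweele2014}, the source is \citet{diaz2021}, with its correction \citep{diaz2024}. In its arXiv version, that development has four stages. An influence function involving mediator densities is found by a calculation for discrete data, whose lengthy algebra is omitted. The densities are then eliminated by Bayes' rule. A supplementary theorem computes the remainder, and a cross-fitting argument completes the analysis.

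Other routes are known for neighboring problems. \citet{benkeser2020} and \citet{ham2026} give remainders for interventional effects using mediator densities. \citet{liu2024} use four nested regressions and four Riesz representers, but their score is different and requires an auxiliary copy of the intermediate confounder. \citet{aradillas2026} treat learned representations for linear functionals of a single regression, a class that contains the counterfactual mean but not the interventional mean.

This paper makes three contributions. First, we compute the conditional bias of the estimated mediation score in two displayed equations, directly from the definitions of the nuisance functions (Section~\ref{sec:identity}). For the purposes of the decomposition, this replaces the first three stages above. Second, we deduce Cao's theorem for all of its estimands at once, proving that the estimated score converges instead of assuming it (Section~\ref{sec:decomposition}). Third, we show with a single binary law that any lossy representation can bias both a counterfactual mean and an indirect effect (Section~\ref{sec:bias}).

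The simplification comes from the grouping of the score and the calculation it permits; the other ingredients are borrowed. Replacing mediator densities by exposure probabilities given the mediator appears in \citet{zheng2012} and \citet{diaz2021}, and characterizing mediation weights by balance equations appears in \citet{liughassami2024}. The conditional Chebyshev step is the standard one \citep{chernozhukov2018,kennedy2020}. Reading efficiency off a second-order remainder is also a known device \citep{kennedy2023}. Each step is proved below.

\section{Setup and estimands}
\label{sec:setup}

\subsection{Data and nuisance functions}

The data are $n$ independent draws of $O=(W,A,Z,M,Y)$ from a law $\Prob$, with empirical law $\Prob_n$. They consist of covariates $W$, a binary exposure $A$, an intermediate confounder $Z$ with finitely many values, a mediator $M$ of any type, and a real outcome $Y$. The representation $\hat\phi$ is learned independently of these data. We condition on it throughout and put $V=\hat\phi(W)$.

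Fix exposure levels $a$ and $a^*$, possibly equal, and let
\[
I=\one(A=a),\qquad I^*=\one(A=a^*),\qquad I_z=\one(A=a,Z=z).
\]
We define functions $g,g^*,q_z,u_z,\Phi$ of $V$ and functions $e^*,e_z,b_z,r_z$ of $(M,V)$ by
\begin{equation}\label{eq:nuis}
\begin{aligned}
g&=\E(I\mid V), & g^*&=\E(I^*\mid V), & g\,q_z&=\E(I_z\mid V),\\
e^*&=\E(I^*\mid M,V), & e_z&=\E(I_z\mid M,V), & e_zb_z&=\E(I_zY\mid M,V),\\
g^*u_z&=\E(I^*b_z\mid V), & \Phi&=\textstyle\sum_zq_zu_z, & e_zr_z&=e^*q_z.
\end{aligned}
\end{equation}
Thus $q_z$ is the probability of $Z=z$ in arm $a$, $b_z$ is the outcome regression, and $u_z$ averages $b_z$ over the mediator in arm $a^*$. We assume the positivity needed for the estimands to be defined: $g,g^*>0$, and $e_z>0$ wherever $e^*q_z>0$. Where $e_z=0$, any fixed versions of $b_z$ and $r_z$ may be used. If $M$ has densities, then $r_z$ is $g^*/g$ times the ratio $p(M\mid a^*,V)/p(M\mid a,z,V)$; the proofs do not use this.

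\subsection{Estimands}
\label{sec:estimands}

Let $\chi$ be a $\{0,1\}$-valued function of $V$ with $\pi=\E\chi>0$, and set
\[
\Psi_{\hat\phi}=\E(\chi\Phi)/\pi.
\]
Let $\Psi_W$ be the same quantity, with the same $\chi$, when $W$ replaces $V$ in \eqref{eq:nuis}. It has a causal meaning under the \emph{identification conditions}: consistency, positivity, $Y(a,m)\indep A\mid W$, $M(a^*)\indep A\mid W$, and $Y(a,m)\indep M\mid(A,Z,W)$. The decomposition does not need these independence conditions.

\paragraph{Interventional means.} Taking $\chi=1$ gives $\theta(a,a^*)$. The interventional indirect effect is $\IIE=\theta(1,1)-\theta(1,0)$.

\paragraph{Counterfactual means.} Take $a^*=a$ and replace $Z$ and $M$ by constants. Then
\begin{equation}\label{eq:special}
g^*=e^*=e_z=g,\qquad q_z=r_z=1,\qquad b_z=u_z=\Phi=\mu_a:=\E(Y\mid A=a,V).
\end{equation}
Now $\chi=1$ gives the counterfactual mean $\psi(a)$. For a locked phenotype $S$, which is a function of $V$ \citep[Section~4.3]{cao2026}, $\chi=\one(S=s)$ gives the phenotype-specific mean $\psi(a;s)$.

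\subsection{Cross-fitted estimators}

Hats denote estimates, each a function of the same variables as its target. The operators $\E$ and $\Prob$ and the $L_2(\Prob)$ norm $\|\cdot\|$ hold the estimates fixed. The estimated score is
\begin{equation}\label{eq:score}
\hat\xi=\frac1{\hat g^*}\sum_z\Big\{I_z\hat r_z(Y-\hat b_z)+I^*\hat q_z\hat b_z\Big\}
+\frac1{\hat g}\sum_z(I_z-I\hat q_z)\hat u_z
+\Big(1-\frac{I^*}{\hat g^*}\Big)\hat\Phi,
\end{equation}
and $\xi$ is the same expression without hats. This is the score of \citet{cao2026} and \citet{diaz2021} with its terms regrouped (Appendix~\ref{app:eif}). We do not require the estimates to satisfy the relations in \eqref{eq:nuis}. In case \eqref{eq:special} we take $\hat g^*=\hat g$, $\hat q_z=\hat r_z=1$, and $\hat b_z=\hat u_z=\hat\Phi=\hat\mu_a$. Then \eqref{eq:score} is the augmented inverse-probability-weighted score $\hat\mu_a+I(Y-\hat\mu_a)/\hat g$.

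Split the sample into folds $F_1,\ldots,F_K$ of sizes $n_1,\ldots,n_K$, and let $\hat\xi_k$ be the score used on fold $k$. The estimator is
\[
\hat\Psi=\frac1{n\hat\pi}\sum_k\sum_{i\in F_k}(\chi\hat\xi_k)(O_i),\qquad \hat\pi=\Prob_n\chi,
\]
with an arbitrary value if $\hat\pi=0$. Cao states the hypotheses in words; we write them out.

\begin{assumption}[Regularity]\label{ass:reg}
(i) Cross-fitting: $K$ is fixed, the folds are chosen independently of the data, and the estimates used on each fold are independent of its observations. The outcome $Y$, the regressions $b_z,u_z,\Phi$, and their estimates are square integrable.
(ii) Bounded weights: $\hat q_z\in[0,1]$, and $1/\hat g$, $1/\hat g^*$, and $\hat r_z$ lie in $[0,C]$ for a constant $C$.
(iii) Consistency: on each fold, $\|\hat f-f\|\to0$ in probability for every $f\in\{g,g^*,q_z,r_z,b_z,u_z,\Phi\}$.
\end{assumption}

Condition (ii) keeps the estimated propensities and the density ratio $1/\hat r_z$ away from zero; Remark~\ref{rem:ratio} shows that the ratio must be taken in this direction. Appendix~\ref{app:eif} checks the assumption for Cao's implementation. No convergence rate is assumed.

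\section{Why is the remainder of second order?}
\label{sec:theory}

\subsection{An exact identity for the score}
\label{sec:identity}

Write $\gamma=g/\hat g$ and $\gamma^*=g^*/\hat g^*$.

\begin{proposition}[Conditional bias of the score]\label{prop:bias}
For any fixed estimates with bounded weights, if $Y$ and the true and estimated regressions are integrable, then $\E(\hat\xi\mid V)-\Phi=\E(\rho\mid V)$, where
\begin{equation}\label{eq:rho}
\rho=\frac1{\hat g^*}\sum_z(e^*\hat q_z-e_z\hat r_z)(\hat b_z-b_z)
+\sum_z(\hat q_z-q_z)(\gamma^*u_z-\gamma\hat u_z)
+(1-\gamma^*)(\hat\Phi-\Phi).
\end{equation}
In particular, $\E(\xi\mid V)=\Phi$.
\end{proposition}

All proofs appear in Appendix~\ref{app:proofs}. Each term of \eqref{eq:rho} is a product of two errors, because $1-\gamma=(\hat g-g)/\hat g$, $1-\gamma^*=(\hat g^*-g^*)/\hat g^*$, and
\begin{equation}\label{eq:errors}
\begin{aligned}
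e^*\hat q_z-e_z\hat r_z&=e^*(\hat q_z-q_z)-e_z(\hat r_z-r_z),\\
\gamma^*u_z-\gamma\hat u_z&=\{(1-\gamma)-(1-\gamma^*)\}u_z-\gamma(\hat u_z-u_z).
\end{aligned}
\end{equation}
The grouping in \eqref{eq:score} is what keeps the calculation short. The usual arrangement places the two occurrences of $\hat b_z$ in different components of the influence function, one for each exposure arm. We put them in the same braces. Given $(M,V)$, their coefficients have means $-e_z\hat r_z$ and $e^*\hat q_z$, which cancel at the truth by the definition of $r_z$.

\subsection{Error decomposition}
\label{sec:decomposition}

\begin{theorem}[Cao's error decomposition]\label{thm:decomp}
Under Assumption~\ref{ass:reg}, conditionally on $\hat\phi$,
\[
\hat\Psi-\Psi_W=(\Psi_{\hat\phi}-\Psi_W)+(\Prob_n-\Prob)D_{\hat\phi}+R_2+o_{\Prob}(n^{-1/2}),
\]
where, with $\rho_k$ denoting \eqref{eq:rho} on fold $k$,
\[
D_{\hat\phi}=\frac{\chi}{\pi}(\xi-\Psi_{\hat\phi}),\qquad
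R_2=\sum_k\frac{n_k}{n}\,\frac{\Prob(\chi\rho_k)}{\pi}.
\]
For $\psi(a)$ and $\psi(a;s)$, $\rho=(\hat\mu_a-\mu_a)(\hat g-g)/\hat g$. For $\theta(a,a^*)$, equations \eqref{eq:rho} and \eqref{eq:errors} express $\rho$ through pairwise products of exposure, intermediate-confounder, mediator, and outcome errors.
\end{theorem}

The function $D_{\hat\phi}$ is the efficient influence function of $\Psi_{\hat\phi}$. The proof of the theorem does not use this fact, which Appendix~\ref{app:eif} derives from Proposition~\ref{prop:bias}. Average, direct, and indirect effects are handled by taking differences. Phenotype-specific interventional means are covered as well.

\begin{remark}[Relation to the published remainder]\label{rem:diaz}
For $\theta(a,a^*)$, the remainder of \citet{diaz2021} is the quantity $\Prob\hat\xi-\Psi_{\hat\phi}$, so it equals $\Prob\rho$. If the $u_z$ are bounded, the Cauchy--Schwarz inequality bounds $|\Prob\rho|$ by a constant times
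\[
\delta(g^*)\delta(\Phi)+\sum_z\Big[\delta(b_z)\{\delta(q_z)+\delta(r_z)\}+\delta(q_z)\{\delta(u_z)+\delta(g)+\delta(g^*)\}\Big],
\]
where $\delta(f)=\|\hat f-f\|$. These correspond to the products in Theorem~2 of the arXiv version of that paper, together with a product of the errors in $q$ and $g$. The additional product cannot be dropped. If $V$ and $M$ are constant, $Y=Z$ is binary, and $\hat b_z,\hat u_z,\hat\Phi$ are exact, then $\rho=(\hat q_1-q_1)(\gamma^*-\gamma)$. We have not consulted the text of the correction \citep{diaz2024} and claim no priority for this term.
\end{remark}

\begin{remark}[Direction of the density ratio]\label{rem:ratio}
A lower bound on $\hat r_z$ cannot replace the upper bound. Let $W$ and $Z$ be constant, $A$ a fair coin, $M$ an independent uniform variable on $(0,1)$, $Y=0$, and $(a,a^*)=(1,0)$. Let all estimates be exact except $\hat b_z=\hat r_z-1=n^{3/4}\one(M<n^{-2})$. These are $L_2$-consistent and $\hat r_z\ge1$. With probability at least $1-1/n$ we have $\hat\Psi=0=\Psi_W$. Yet $D_{\hat\phi}=0$ and $R_2=-n^{-1/2}$, so the expansion fails.
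\end{remark}

\begin{remark}[Representations that change with $n$ or with the fold]\label{rem:moving}
The theorem holds for a sequence $\hat\phi_n$ if the true weights also obey Assumption~\ref{ass:reg}(ii), $\pi$ stays away from zero, and the $b_z^2$ and $u_z^2$ are uniformly integrable. Uniform integrability then replaces dominated convergence in the proof, and nothing else changes. It is automatic when $e_z,g^*\ge\varepsilon>0$: then $|b_z|\le\E(|Y|\mid M,V)/\varepsilon$ and $|u_z|\le\E(|Y|\mid V)/\varepsilon^2$, and the conditional expectations of $Y^2$ form a uniformly integrable family. For fold-specific representations, apply this with $K=1$ to each fold, using the other folds as training data. When $\chi=1$, averaging with weights $n_k/n$ gives the expansion of the pooled estimator.
\end{remark}

\subsection{Any lossy representation can be biased}
\label{sec:bias}

The first term of Theorem~\ref{thm:decomp} cannot be ruled out from the covariates alone. This is Proposition~2 of \citet{cao2026}, proved there with three laws and the monotonicity of a posterior mean under Gaussian noise. Two laws and a comparison of odds suffice. A related pair of assignment mechanisms is used for counterfactual means by \citet{fujita2026}.

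\begin{proposition}[Covariates cannot certify a representation]\label{prop:lossy}
Let $W$ have a given law on a standard Borel space, and suppose that it cannot be recovered almost surely from $\phi(W)$. This law extends to two laws $P_0$ and $P_1$, both satisfying the identification conditions, such that $(A,Z,M)\indep W\mid\phi(W)$ under $P_0$, while $\psi_\phi(1)>\psi_W(1)$ and $\IIE_\phi>\IIE_W$ under $P_1$. No criterion determined by $\phi$ and the law of $W$ can tell them apart.
\end{proposition}

\section{Discussion}

The decomposition follows from two features of the score \eqref{eq:score}. Its conditional mean can be read from the definitions \eqref{eq:nuis}, which gives the remainder. It is also linear in the outcome and the regressions, with bounded coefficients, which makes the empirical-process term negligible. Neither feature depends on the type of the mediator or on whether the representation controls confounding. For this reason the counterfactual mean needs no separate treatment.

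The result shares the limits of the theorem it reproves. It does not cover representations trained on the observations at which the score is evaluated, or intermediate confounders with infinitely many values. Asymptotic normality around $\Psi_{\hat\phi}$ requires in addition that $R_2=o_{\Prob}(n^{-1/2})$, which can be checked with the bound in Remark~\ref{rem:diaz}.

\section*{Data and Code Availability}

This paper uses neither data nor code.

\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Proposition~\ref{prop:bias}.} By \eqref{eq:nuis}, the expression in braces in \eqref{eq:score} has mean, given $(M,V)$,
\[
e_z\hat r_z(b_z-\hat b_z)+e^*\hat q_z\hat b_z
=\hat q_ze^*b_z+(e^*\hat q_z-e_z\hat r_z)(\hat b_z-b_z).
\]
Now condition on $V$, using $\E(e^*b_z\mid V)=\E(I^*b_z\mid V)=g^*u_z$ and the first line of \eqref{eq:nuis}. With $\rho^{(1)}$ denoting the first term of \eqref{eq:rho},
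\[
\E(\hat\xi\mid V)=\E(\rho^{(1)}\mid V)+\gamma^*\sum_z\hat q_zu_z-\gamma\sum_z(\hat q_z-q_z)\hat u_z+(1-\gamma^*)\hat\Phi.
\]
Subtracting $\Phi=\gamma^*\sum_zq_zu_z+(1-\gamma^*)\Phi$ gives the identity. When the estimates are exact, $\rho=0$. \qed

\paragraph{Theorem~\ref{thm:decomp}.} Let $\E_{\rm tr}$ denote expectation over the training data. By \eqref{eq:score}, $\hat\xi$ is a finite sum of terms $\hat c\hat f$. Here $\hat f$ is one of $Y,\hat b_z,\hat u_z,\hat\Phi$, and $\hat c$ is a polynomial in the indicators and in $1/\hat g,1/\hat g^*,\hat q_z,\hat r_z$. By Assumption~\ref{ass:reg}(ii) and (iii), the true weights obey the same bounds as their estimates, so $|\hat c|$ and $|c|$ are at most a constant $C'$. Moreover $\hat c-c\to0$ in probability, jointly over the training data and an independent $O$. Dominated convergence gives $\E_{\rm tr}\|(\hat c-c)f\|^2\to0$, and so
\begin{equation}\label{eq:product}
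\|\hat c\hat f-cf\|\le C'\|\hat f-f\|+\|(\hat c-c)f\|=o_{\Prob}(1).
\end{equation}
Hence $\Delta_k=\chi(\hat\xi_k-\xi)/\pi$ satisfies $\|\Delta_k\|=o_{\Prob}(1)$.

Since $\chi$ is a function of $V$, Proposition~\ref{prop:bias} gives $\Prob D_{\hat\phi}=0$ and $\Prob\Delta_k=\Prob(\chi\rho_k)/\pi$. The definition of $\hat\Psi$ can therefore be rewritten, when $\hat\pi>0$, as
\begin{equation}\label{eq:exact}
\frac{\hat\pi}{\pi}(\hat\Psi-\Psi_{\hat\phi})=(\Prob_n-\Prob)D_{\hat\phi}+R_2+\sum_kU_k,\qquad
U_k=\frac1n\sum_{i\in F_k}\{\Delta_k(O_i)-\Prob\Delta_k\}.
\end{equation}
Given the estimates used on fold $k$, $U_k$ has mean zero and variance at most $\|\Delta_k\|^2/n$. By Chebyshev's inequality, for every $t>0$,
\[
\Pr(\sqrt n\,|U_k|>t)\le\E_{\rm tr}\min\{1,\|\Delta_k\|^2/t^2\}\to0.
\]
Thus $\sum_kU_k=o_{\Prob}(n^{-1/2})$. The right side of \eqref{eq:exact} is $o_{\Prob}(1)$, because $\|D_{\hat\phi}\|$ is bounded and $|R_2|\le\max_k\|\Delta_k\|$. Multiplying it by $\pi/\hat\pi=1+O_{\Prob}(n^{-1/2})$ therefore changes it by $o_{\Prob}(n^{-1/2})$. Adding $\Psi_{\hat\phi}-\Psi_W$ gives the decomposition. In case \eqref{eq:special}, the first two terms of \eqref{eq:rho} vanish and the third is $(\hat\mu_a-\mu_a)(\hat g-g)/\hat g$. \qed

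\paragraph{Proposition~\ref{prop:lossy}.} Put $V=\phi(W)$ and identify the sample space of $W$ with a Borel subset of $[0,1]$. Some binary digit $X$ of $W$ is not almost surely a function of $V$, so $p=\E(X\mid V)$ lies in $(0,1)$ with positive probability. Set $Y(a,m)=Y=X$ and $M(a)=M$, and let $Z$ be an independent fair coin. Given $W$, let $A$ and $M$ be independent Bernoulli variables, each with success probability $1/2$ under $P_0$ and $(1+X)/3$ under $P_1$. The identification conditions hold because $Y(a,m)$ is a function of $W$ and $A,Z,M$ are conditionally independent and nondegenerate. Under both laws, $\psi_W(1)=\E p$ and $\IIE_W=0$. Under $P_0$, $(A,Z,M)\indep W$.

Under $P_1$, given $V$, each of $A$ and $M$ doubles the odds of $X=1$ when it equals one and halves them otherwise. Write $p_a=\E(X\mid A=a,V)$ and $p_{1m}=\E(X\mid A=1,M=m,V)$. Then $p_1>p>p_0$ and $p_{11}>p_{10}$ where $0<p<1$, and all of these coincide elsewhere. Since $\E(M\mid A=a,V)=(1+p_a)/3$,
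\[
\psi_\phi(1)-\psi_W(1)=\E(p_1-p)>0,\qquad
\IIE_\phi=\tfrac13\E\{(p_{11}-p_{10})(p_1-p_0)\}>0.
\]
If a mediator with a Lebesgue density is wanted, add an independent uniform variable on $(0,1)$ to $M$; none of the functionals changes. \qed

\section{The score and the influence function}
\label{app:eif}

\paragraph{Agreement with the published estimators.} Let $e=\Pr(A=a\mid M,V)$ and $h_z=\Pr(Z=z\mid A=a,M,V)$, so that $e_z=eh_z$. The uncentered influence function in Appendix~B of \citet{cao2026} is
\[
\frac{I\,e^*q_Z}{g^*e\,h_Z}(Y-b_Z)+\frac Ig\Big(u_Z-\sum_zq_zu_z\Big)+\frac{I^*}{g^*}\Big(\sum_zq_zb_z-\Phi\Big)+\Phi.
\]
Inserting estimates and collecting terms gives \eqref{eq:score} with $\hat r_z=\hat e^*\hat q_z/(\hat e\hat h_z)$. The choice $\hat\Phi=\sum_z\hat q_z\hat u_z$ follows Cao's definition of $\Phi$, whereas \citet{diaz2021} fit $\hat\Phi$ by a separate regression. Both are covered.

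Suppose in this implementation that $\E Y^2<\infty$, that the fitted probabilities and regressions are $L_2$-consistent, and that $\hat g,\hat g^*,\hat e,\hat h_z\ge\varepsilon$. Their limits obey the same lower bound. Then $\hat r_z\le\varepsilon^{-2}$, and $\hat r_z$ is consistent because it is a Lipschitz function of consistent estimates. Since $e_z\ge\varepsilon^2$, every function $f$ of $(M,V)$ satisfies $\|f\|\le\|I_zf\|/\varepsilon$. Consistency of $\hat b_z$ on the cell $I_z=1$ is therefore enough, and Jensen's inequality gives $\|b_z\|\le\|Y\|/\varepsilon$ and $\|u_z\|\le\|Y\|/\varepsilon^2$. The plug-in $\hat\Phi$ is consistent by the argument for \eqref{eq:product}. This supplies the moment, boundedness, and consistency requirements of Assumption~\ref{ass:reg}.

\paragraph{Efficiency.} Let $d\Prob_t=(1+t\omega)\,d\Prob$, where $\Prob\omega=0$, $|\omega|\le1$, and $|t|\le1/2$, and mark quantities under $\Prob_t$ by a subscript $t$. Take $b_z=0$ where $e_z=0$; this affects neither $\xi$ nor $\Phi$. Let $\bar b_z,\bar u_z,\bar\Phi$ be the regressions in \eqref{eq:nuis} with $|Y|$ in place of $Y$.

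Every conditional law under $\Prob_t$ has density within $4|t|$ of one relative to its counterpart under $\Prob$. Hence $g,g^*,q_z,e^*,e_z$ change by factors $1+O(t)$, and $b_z,u_z,\Phi$ change by $O(t)$ times $\bar b_z,\bar u_z,\bar\Phi$, uniformly. Apply the calculation in Proposition~\ref{prop:bias} under $\Prob_t$, with the nuisance functions of $\Prob$ as the estimates. Because $e^*q_z=e_zr_z$, the resulting $\rho$ satisfies
\[
|\rho|\le O(t^2)\Big\{\sum_z\frac{e^*q_z\bar b_z}{g^*}+\bar\Phi\Big\}.
\]
Each of the two terms in braces has mean $\E\sum_zI_zr_z|Y|/g^*<\infty$, which also supplies the integrability that the calculation needs. Thus $\Prob_t\{\chi(\xi-\Phi_t)\}=O(t^2)$, and
\[
(\Prob_t\chi)(\Psi_{\hat\phi,t}-\Psi_{\hat\phi})
=\Prob_t\{\chi(\xi-\Psi_{\hat\phi})\}+O(t^2)
=t\pi\,\Prob(D_{\hat\phi}\,\omega)+O(t^2).
\]
The derivative of $\Psi_{\hat\phi,t}$ at zero is therefore $\Prob(D_{\hat\phi}\,\omega)$. Bounded mean-zero functions are dense among the mean-zero functions in $L_2(\Prob)$, so $D_{\hat\phi}$ is the unique mean-zero gradient in the nonparametric model, that is, the efficient influence function.

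\end{document}
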